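# A Short Proof of the Transportation Error Bound for $\ell_1$-Regularized Spectral Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Karlsson and Ning showed that basis pursuit denoising recovers the magnitudes of separated spectral lines with a small error in a transportation distance, however fine the frequency grid. Their proof treats the displacement of mass and the error in the magnitudes by two separate arguments.

We give a shorter proof of the same bound. It uses the linear projection obtained by keeping one largest entry in each column of a correlation matrix. The transportation error is at most three times the projected $\ell_1$ error, and the latter is bounded by one application of the Cauchy–Schwarz inequality. A small modification lowers the constant in the theorem from 6 to 4.

**Index Terms**—Line spectra, basis pursuit denoising, optimal mass transport, coherent dictionaries, error bounds.

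## I. INTRODUCTION

Suppose that $N$ noisy samples of a sum of sinusoids are observed, with frequencies in a grid $\Omega$ of $K$ points. The data are then

$$y=Ax_{\rm true}+w, \tag{1}$$

where $x_{\rm true}\in\mathbb C^K$ holds the amplitudes, $w\in\mathbb C^N$ is the noise, and $A$ has the columns

$$a(\theta)=N^{-1/2}(1,e^{i\theta},\dots,e^{i(N-1)\theta})^T,\qquad \theta\in\Omega .$$

On a fine grid, neighboring columns are almost parallel. A little noise can then shift an estimated line by one grid point, which is a large error in any $\ell_p$ norm. Karlsson and Ning [1] therefore measured the error by the cost of moving mass between frequencies. Their main theorem [1, Theorem 6] bounds this cost for $\ell_1$ minimization in terms of the noise level and a measure of separation, the cumulative intercoherence.

Transportation bounds under other hypotheses have since been obtained by constructing dual certificates [2], [3], and the same measure of separation appears in a recent analysis of orthogonal matching pursuit [4]. We know of no proof of the theorem of [1] other than the original one.

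The proof given here builds on two earlier ideas. From [1] we take the plan that sends each frequency to its most correlated true line, together with the bound (8) below. From the imaging work of Borcea and Kocyigit [5, Theorem 4.1 and Corollary 4.2], [6] we take the idea of summing an estimate locally into an "effective" vector on the true support, whose error is controlled by an interaction coefficient. They treat the mass far from the support as a separate error term. Our observation is that, when all frequencies are included in the sum, the error of the effective vector alone controls the entire transportation distance. No result from these papers is assumed.

Section II describes the estimator, Section III illustrates the idea with one sinusoid, and Section IV recalls the distance. The theorem is derived in Section V from a single lemma, proved in Appendix A. Section VI treats noise that is nearly orthogonal to the dictionary.

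Vectors in $\mathbb C^K$ are indexed by $\Omega$, the coordinate vectors are $e(\theta)$, and $|x|$ is the vector of moduli of the entries of $x$. Inequalities and minima of vectors are entrywise. For $\Lambda\subset\Omega$, the matrix $A_\Lambda$ consists of the columns indexed by $\Lambda$, and vectors indexed by $\Lambda$ are extended by zero to $\Omega$. The proofs use only that the columns of $A$ have unit length.

## II. RECOVERY BY $\ell_1$ REGULARIZATION

Basis pursuit denoising selects

$$x_{\rm est}\in\arg\min_{v\in\mathbb C^K}\|v\|_1\quad\text{subject to}\quad\|y-Av\|_2\le\epsilon. \tag{2}$$

Let $\Lambda$ be the support of $x_{\rm true}$ and put $L=|\Lambda|$. If $\|w\|_2\le\epsilon$, then $x_{\rm true}$ is feasible in (2), so $x=x_{\rm true}$ and $z=x_{\rm est}$ satisfy

$$\operatorname{supp}x=\Lambda,\qquad \|z\|_1\le\|x\|_1,\qquad \|A(x-z)\|_2\le2\epsilon. \tag{3}$$

As in [1], nothing else about the estimator is needed. We assume $L\ge1$, since otherwise $x=z=0$.

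## III. A SINGLE SINUSOID

Let $x=e(\lambda)$, let $z$ satisfy (3), and form the number $p=a(\lambda)^*Az$. Then $|1-p|\le2\epsilon$, while

$$|p|\ \le\ \sum_{\theta\in\Omega}|a(\lambda)^*a(\theta)|\,|z(\theta)|\ \le\ \|z\|_1\ \le\ 1 .$$

The middle gap in this chain measures the spread of $z$ around $\lambda$, and the last gap is the missing mass. Both are controlled by $|1-p|$, the error in one *linear* function of $z$ (cf. [1, Section III]). For several sinusoids we will use one such function per line.

## IV. THE TRANSPORTATION DISTANCE

Moving a unit of mass from $\theta$ to $\phi$ is assigned the cost

$$c(\theta,\phi)=1-|a(\theta)^*a(\phi)|\in[0,1].$$

For nonnegative vectors $\sigma_0,\sigma_1$ of equal total mass, $T(\sigma_0,\sigma_1)$ is the minimum of $\sum_{\theta,\phi}m(\theta,\phi)c(\theta,\phi)$ over nonnegative matrices $m$ with row sums $\sigma_0$ and column sums $\sigma_1$. Following [7] and [1], arbitrary $z,x\in\mathbb C^K$ are compared by also charging for added or removed mass:

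$$\tilde T(z,x)=\inf_{\substack{\sigma_0,\sigma_1\ge0\\ \|\sigma_0\|_1=\|\sigma_1\|_1}}\Big(T(\sigma_0,\sigma_1)+\big\|\sigma_0-|z|\big\|_1+\big\|\sigma_1-|x|\big\|_1\Big). \tag{4}$$

## V. WORST CASE ERROR BOUNDS

For each $\theta\in\Omega$, choose $\pi(\theta)\in\Lambda$ maximizing $|a(\lambda)^*a(\theta)|$ over $\lambda\in\Lambda$. Since the columns have unit length, we may take $\pi(\lambda)=\lambda$ for $\lambda\in\Lambda$.

*Definition 1 ([1]):* The cumulative intercoherence of $\Lambda$ is

$$\mu_\Lambda=\max_{\theta\in\Omega}\sum_{\lambda\in\Lambda\setminus\{\pi(\theta)\}}|a(\lambda)^*a(\theta)| .$$

### A. Bounding the distance by a projected error

In column $\theta$ of $A_\Lambda^*A$, keep the entry in row $\pi(\theta)$ and replace the others by zero. Call the resulting matrix $P$, so that

$$(Pz)(\lambda)=\sum_{\theta:\,\pi(\theta)=\lambda}a(\lambda)^*a(\theta)\,z(\theta),\qquad\lambda\in\Lambda. \tag{5}$$

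Then $P$ fixes every vector supported on $\Lambda$, and $\mu_\Lambda$ is exactly the largest $\ell_1$ norm of a column of $A_\Lambda^*A-P$.

*Lemma 2 (Main Lemma):*

a) If $x$ is supported on $\Lambda$ and $\|z\|_1\le\|x\|_1$, then

$$\tilde T(z,x)\le3\,\|P(x-z)\|_1 .$$

b) Every $h\in\mathbb C^K$ satisfies

$$\|Ph\|_1\le\sqrt{L(1+\mu_\Lambda)}\,\|Ah\|_2+\mu_\Lambda\|h\|_1 .$$

*Proof:* Given in Appendix A.

*Proposition 3:* Under the conditions (3),

$$\tilde T(z,x)\le6\Big(\epsilon\sqrt{L(1+\mu_\Lambda)}+\mu_\Lambda\|x\|_1\Big).$$

*Proof:* Apply Lemma 2 with $h=x-z$, for which $\|Ah\|_2\le2\epsilon$ and $\|h\|_1\le2\|x\|_1$. ∎

The main theorem of Karlsson and Ning is a special case (see Remark 7 on its statement).

*Theorem 4 ([1, Theorem 6]):* Suppose that $x_{\rm true}$ has support $\Lambda$ of size $L$ and that $\|w\|_2\le\epsilon$ in (1). Then every solution of (2) obeys

$$\tilde T(x_{\rm est},x_{\rm true})\le6\Big(\epsilon\sqrt{L(1+\mu_\Lambda)}+\mu_\Lambda\|x_{\rm true}\|_1\Big). \tag{6}$$

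*Proof:* By Section II, Proposition 3 applies to $x=x_{\rm true}$ and $z=x_{\rm est}$. ∎

### B. Improving the constant

The proof of Lemma 2 pays twice for misplaced mass, once to remove it and once to add it elsewhere. Redirecting it costs at most half as much. This gives a refinement, which is not needed for Theorem 4.

*Proposition 5:* The factor 3 in Lemma 2 a) can be replaced by 2, and hence the factor 6 in Proposition 3 and Theorem 4 by 4. No factor below 4 makes Proposition 3 valid for all matrices with unit columns.

*Proof:* Given in Appendix B.

The optimality statement concerns the conditions (3) and general dictionaries. We do not claim it for Fourier dictionaries or for minimizers of (2).

## VI. ERROR BOUNDS FOR NEARLY ORTHOGONAL NOISE

Karlsson and Ning also give a bound for noise that correlates weakly with every column [1, Theorem 7]. Their reduction to the worst case bound applies unchanged.

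*Theorem 6:* In the setting of Theorem 4, suppose that $\|w\|_2=\epsilon$ and $|a(\theta)^*w|\le\delta\epsilon$ for all $\theta\in\Omega$. Then

$$\tilde T(x_{\rm est},x_{\rm true})\le4\Big(\sqrt{\delta\epsilon\|x_{\rm true}\|_1L(1+\mu_\Lambda)}+\mu_\Lambda\|x_{\rm true}\|_1\Big).$$

*Proof:* Put $h=x_{\rm true}-x_{\rm est}$. Squaring the constraint $\|Ah+w\|_2\le\|w\|_2$ gives

$$\|Ah\|_2^2\le2|w^*Ah|\le2\delta\epsilon\|h\|_1\le4\delta\epsilon\|x_{\rm true}\|_1 .$$

Thus (3) holds with $\sqrt{\delta\epsilon\|x_{\rm true}\|_1}$ in place of $\epsilon$, and Proposition 5 applies. ∎

Three remarks relate these results to [1].

*Remark 7:* In the text of [1] available to us, the displays in Lemma 4, Proposition 5 and Theorem 6 lack the term $\mu_\Lambda\|x_{\rm true}\|_1$. Both estimates derived for them in the appendix of [1] contain it, and their sum is exactly (6).

Without this term the statement is false. Take $x_{\rm true}=e(\lambda)-e(\phi)$ and $w=0$, with $\lambda\ne\phi$ so close that $\epsilon:=\|a(\lambda)-a(\phi)\|_2<1/6$. Then $x_{\rm est}=0$ and $\tilde T(x_{\rm est},x_{\rm true})=2$. However, $L=2$ and $\mu_\Lambda\le1$, so $6\epsilon\sqrt{L(1+\mu_\Lambda)}\le12\epsilon<2$.

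*Remark 8:* The proof in [1] first relates the transportation cost to $\|A_\Lambda^*Ax_{\rm est}\|_1$ (Lemma 14 there) and bounds $\|A_\Lambda^*Ax_{\rm true}\|_1$ from below. A second argument handles the magnitudes. It splits $\Lambda$ into underestimated and overestimated lines, splits $\Omega$ accordingly, and estimates the resulting blocks of the correlation matrix. None of these steps occurs here. Because $P$ is linear, it can be applied directly to the error $x-z$, and the noise and the intercoherence enter through a single estimate.

*Remark 9:* The proof also bounds $\|x_{\rm true}-Px_{\rm est}\|_1$ by one third of the right side of (6). Like the effective vector estimates of [5], [6], this compares complex amplitudes, whereas $\tilde T$ sees only their moduli.

## VII. CONCLUSION

The cumulative intercoherence is the $\ell_1$ operator distance from $A_\Lambda^*A$ to a projection onto the vectors supported on the true lines. The Karlsson–Ning bound follows because the projected error dominates the transportation error up to a constant factor. The argument holds for any dictionary with unit columns.

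## VIII. APPENDIX

### A. Proof of Lemma 2 (Main Lemma)

a) Put $d=\|P(x-z)\|_1=\|x-Pz\|_1$. The mass lost in the projection satisfies

$$\|z\|_1-\|Pz\|_1\le\|x\|_1-\|Pz\|_1\le d .$$

Move the mass $|z(\theta)|$ from each $\theta$ to $\pi(\theta)$, and call the resulting distribution $\sigma$. By the triangle inequality in (5), this plan costs

$$\sum_{\theta\in\Omega}\big(1-|a(\pi(\theta))^*a(\theta)|\big)|z(\theta)|\le\|z\|_1-\|Pz\|_1\le d. \tag{7}$$

Also $\sigma\ge|Pz|$ by (5), so $\big\|\sigma-|Pz|\big\|_1=\|z\|_1-\|Pz\|_1\le d$. Choosing $\sigma_0=|z|$ and $\sigma_1=\sigma$ in (4) gives

$$\tilde T(z,x)\le T(|z|,\sigma)+\big\|\sigma-|Pz|\big\|_1+\big\||Pz|-|x|\big\|_1\le3d .$$

b) The columns of $A_\Lambda^*A-P$ have $\ell_1$ norm at most $\mu_\Lambda$, so

$$\|Ph\|_1\le\|A_\Lambda^*Ah\|_1+\mu_\Lambda\|h\|_1 .$$

Let $s$ be a vector with entries of modulus one that carries the phases of $A_\Lambda^*Ah$. By Definition 1, $\|A_\Lambda s\|_2^2\le\sum_{\lambda,\phi\in\Lambda}|a(\lambda)^*a(\phi)|\le L(1+\mu_\Lambda)$. The Cauchy–Schwarz inequality now gives

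$$\|A_\Lambda^*Ah\|_1=(A_\Lambda s)^*Ah\le\sqrt{L(1+\mu_\Lambda)}\,\|Ah\|_2 . \tag{8}$$

This proves the lemma, and with it Theorem 4. ∎

### B. Proof of Proposition 5

*Upper bound.* Keep $d$ and $\sigma$ as above, and let $\nu=\min(\sigma,|x|)$. Since $\sigma\ge|Pz|$, we have $0\le|x|-\nu\le|x-Pz|$, so $\|x\|_1-\|\nu\|_1\le d$. Since $\|\nu\|_1\le\|z\|_1\le\|x\|_1$, there is a vector $\tau$ with $\nu\le\tau\le|x|$ and $\|\tau\|_1=\|z\|_1$.

Scale down the shipments into each $\lambda$ in the plan of (7), so that only $\nu(\lambda)$ arrives. This costs at most $d$. Send the remaining mass of $|z|$ to $\tau-\nu$ in any way, at a cost of at most one per unit. With $\sigma_0=|z|$ and $\sigma_1=\tau$ in (4),

$$\tilde T(z,x)\le d+\big(\|z\|_1-\|\nu\|_1\big)+\big(\|x\|_1-\|z\|_1\big)\le2d .$$

*Optimality.* Fix $L\ge2$, $0<\gamma<1$, and orthonormal vectors $u_0,\dots,u_L$. Let $\Lambda=\{1,\dots,L\}$ and $\Omega=\Lambda\cup\{+,-\}$, with columns

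$$a(j)=u_j\quad(j\in\Lambda),\qquad a(\pm)=\gamma u_L\pm\sqrt{1-\gamma^2}\,u_0 .$$

Then $\mu_\Lambda=0$. Put $M=(L-1)/(1-\gamma)$ and

$$x=\sum_{j=1}^{L-1}e(j)+\gamma M\,e(L),\qquad z=\frac M2\big(e(+)+e(-)\big).$$

Both vectors have $\ell_1$ norm $M$, and $A(x-z)=u_1+\dots+u_{L-1}$. Hence (3) holds with $\epsilon=\frac12\sqrt{L-1}$.

Let $f$ be the indicator vector of $\Lambda$, and let $g(\phi)=\min\{c(+,\phi),c(-,\phi)\}$. Then $c(\theta,\phi)\ge g(\phi)-f(\theta)$ for all $\theta,\phi$, so $T(\sigma_0,\sigma_1)\ge g^T\sigma_1-f^T\sigma_0$. Since $f$ and $g$ take values in $[0,1]$, the two norms in (4) are at least $f^T(\sigma_0-|z|)$ and $g^T(|x|-\sigma_1)$, respectively. Adding the three bounds yields

$$\tilde T(z,x)\ge g^T|x|-f^T|z|=(L-1)+(1-\gamma)\gamma M=(1+\gamma)(L-1).$$

The ratio of this quantity to $\epsilon\sqrt L$ is $2(1+\gamma)\sqrt{1-1/L}$, which tends to 4 as $\gamma\to1$ and $L\to\infty$. ∎
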